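# Falsified Observational Studies Identify Treatment Effects under Global Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

*Global censoring* (Demirel et al., 2024) lets drop-out depend arbitrarily on the time-to-event, provided the dependence is shared by a randomized controlled trial (RCT) and an observational study (OS). It was introduced as a condition under which an OS can be falsified even when treatment effects cannot be estimated. We ask what can be learned once the OS has been falsified. A valid OS does not identify the trial's conditional average treatment effect (CATE), but we show that an invalid one can. Suppose each study follows its own proportional hazards model, with unspecified baseline and risk score. Outside an explicit degenerate case, the survival curves are then identified for exactly those patients on whom the studies disagree. For log-linear Cox models we give a necessary and sufficient condition for identification. We also show that the minimax risk for the CATE is of order $\min\{1,1/(\delta\sqrt n)\}$, where $\delta$ is the gap between the studies' coefficients. No copula, model or smoothness is assumed for the censoring.

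## 1 INTRODUCTION

Randomization protects a trial against confounding, but not against informative drop-out. If patients leave because their disease is progressing, the observed data do not determine the survival curve (Tsiatis, 1975). The usual remedies restrict the dependence between event and censoring times, for instance to a parametric or Archimedean copula (Deresa and Van Keilegom, 2024; Tedesco, 2026).

Demirel et al. (2024) proposed a different restriction for benchmarking an OS against an RCT. Their global censoring assumption leaves the dependence free and requires only that it be common to both studies. They showed that their test of the validity assumptions still applies, because censoring biases both studies equally when those assumptions hold. They also noted that the CATE need not be identified in either study.

Their theory concerns the null hypothesis. Under the alternative, one unknown censoring mechanism acts on two *different* outcome distributions. Can the two distorted samples be used to undo the distortion?

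**Our Contributions** We show that they can, in the Cox models that Demirel et al. fit to each study and in the larger class with arbitrary risk scores. We then determine how precisely the CATE can be estimated. In the class we study, it becomes estimable at the same scale, $\delta\asymp n^{-1/2}$, at which the disagreement becomes detectable. Table 1 gives an overview, and all proofs are in Appendix A.

| Outcome model | Result under global censoring |
|---|---|
| Proportional hazards, risk scores in general position | Curves are identified exactly for the patients on whom the studies disagree (Theorem 1) |
| Log-linear Cox | Necessary and sufficient condition (Theorem 2) and minimax rate (Theorem 3) |
| No hazard model, an instrument for treatment | Hidden confounding can identify the curves (Proposition 1) |

*Table 1: Overview of the results.*

## 2 NOTATION AND BACKGROUND

**Notation** Let $X$ be the covariates, $A\in\{0,1\}$ the treatment, and $S$ the study, with $S=0$ for the RCT. Let $Y$ be the time-to-event and $C\in[0,\infty]$ the censoring time. We observe $n$ independent copies of $(X,A,S,\tilde Y,\Delta)$, where $\tilde Y=\min(Y,C)$ and $\Delta=\mathbf 1\{Y\le C\}$.

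We mostly work within one arm $A=a$ and suppress it. Given $X=x$ and $S=s$, the outcome has a positive density $f_s(y|x)$, hazard $h_s$, cumulative hazard $H_s$ and survival function $\bar F_s$. Fix a horizon $\tau\in(0,\infty]$. Restoring the arm, define
$$\mu_{s,a}(x)=\int_0^\tau \bar F_{s,a}(y|x)\,dy,\qquad \mathrm{CATE}(x)=\mu_{0,1}(x)-\mu_{0,0}(x).$$
We assume that these integrals are finite and that the RCT is internally valid, so that $\mathrm{CATE}$ is the causal effect on mean survival up to $\tau$. We assume no validity of the OS. Primes always denote a competing model, never a derivative.

**Global Censoring** The following assumption is in force throughout.

**Assumption 1** (Global censoring and overlap). *We have $C\perp S\mid Y,X,A$. In each arm, $e(x):=\mathbb P(S=1|X=x)\in(0,1)$, and $\pi(y,x):=\mathbb P(C\ge y\mid Y=y,X=x)>0$ for $y<\tau$.*

**Identification** Fix a model for the pair $(f_0,f_1)$. We call $(f_0',f_1')$ *equivalent* to $(f_0,f_1)$ if there are censoring mechanisms satisfying Assumption 1, one for each pair, under which they generate the same observed law. A quantity is *identified* at $(f_0,f_1)$ if it has the same value at every equivalent pair in the model. Survival curves are considered on $[0,\tau)$, and statements about $x$ hold up to null sets.

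Let $\ell(y,x)=\log\{f_1(y|x)/f_0(y|x)\}$ for $y<\tau$.

**Lemma 1.** *Two pairs are equivalent if and only if they have the same $\ell$. Moreover,*
$$\ell(y,x)=\operatorname{logit}\mathbb P(S=1\mid \tilde Y=y,\Delta=1,X=x)-\operatorname{logit}e(x).\tag{1}$$
*If $h_0=h_1$ on a set $E$ of points $(y,x)$ with $y<\tau$, then multiplying both hazards on $E$ by a constant in $(0,1)$ gives an equivalent pair.*

The cancellation behind (1) is familiar from missing data (Tang et al., 2003). The validity assumptions of Demirel et al. imply $h_0=h_1$ everywhere. By the last statement of the lemma, a valid OS therefore leaves the survival curves unidentified, even in a Cox model.

## 3 IDENTIFICATION AFTER FALSIFICATION

Write $\rho=h_1/h_0$ for the hazard ratio between the studies. Since $\ell=\log\rho-(H_1-H_0)$,
$$h_0=\frac{\partial_y(\log\rho-\ell)}{\rho-1}\qquad\text{wherever }\rho\ne1.\tag{2}$$
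Thus the hazard ratio and the density ratio together determine both hazards wherever these differ. The task is to recover $\rho$ from $\ell$.

### 3.1 Identification with Proportional Hazards

**Assumption 2** (Proportional hazards within each study). *For $y<\tau$ we have $h_s(y|x)=\lambda_s(y)\varphi_s(x)$, where $\lambda_s$ and $\varphi_s$ are unknown positive measurable functions and $\Lambda_s(y)=\int_0^y\lambda_s<\infty$.*

The studies need not share a baseline or a risk score, and their hazards need not be proportional to each other. With $\alpha=\log(\lambda_1/\lambda_0)$ and $b=\log(\varphi_1/\varphi_0)$,
$$\ell(y,x)=\alpha(y)+b(x)-\Lambda_1(y)\varphi_1(x)+\Lambda_0(y)\varphi_0(x).\tag{3}$$
Since $\ell$ is observable, (3) is also a refutable implication of Assumptions 1 and 2.

**Definition 1** (General position). *The risk scores are in general position if the random variables $\varphi_0,\ \varphi_1,\ \varphi_0^2,\ \varphi_0\varphi_1,\ \varphi_1^2$, evaluated at $X$, are linearly independent.*

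Equivalently, $(\varphi_0(X),\varphi_1(X))$ is not confined to a conic through the origin. This does not require continuous covariates. With five strata, it holds for Lebesgue-almost every choice of scores.

Let $\mathcal D=\{x:\bar F_0(\cdot|x)\ne\bar F_1(\cdot|x)\text{ on }[0,\tau)\}$ be the set of patients whose two survival curves are not the same. It is observable, because $x\notin\mathcal D$ exactly when $\ell(\cdot,x)=0$ almost everywhere.

**Theorem 1.** *Consider the model of Assumption 2, and suppose the true risk scores are in general position. Then both survival curves are identified for $x\in\mathcal D$. Conversely, the model contains an equivalent pair in which the RCT's mean survival is strictly larger for every $x\notin\mathcal D$.*

*Proof Sketch.* Letting $y\to0$ in (3) shows that any competitor has scores $t(x)(\varphi_0,\varphi_1)$ for some function $t$. Eliminating $t$ between two time points gives the equation of a conic through the origin. General position makes this equation trivial, which forces the competitor to have the true hazard ratio. Then (2) applies. ∎

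**Corollary 1.** *In the model of Assumption 2, suppose that in each arm either the scores are in general position or $\ell\equiv0$. Then $\mathrm{CATE}(x)$ is identified exactly where the studies disagree in both arms. The bias of the OS, $\mu_{1,1}(x)-\mu_{1,0}(x)-\mathrm{CATE}(x)$, is identified everywhere.*

Proposition 2 of Demirel et al. shows that, under global censoring, their signals cannot test the weaker hypothesis that only the mean effects agree. Under the conditions of Corollary 1, the observed law decides that hypothesis and also gives the size of its violation.

General position cannot be dropped from Theorem 1.

**Example 1.** Let $\tau=1/2$ and let $X>1$ be scalar. Consider the two pairs
$$h_0=e^yx,\quad h_1=(2-e^y)\frac{x^2}{x-1};\qquad h_0'=2x-1,\quad h_1'=(2-e^y)\frac{x(2x-1)}{x-1}.$$
Here $b=b'$, $\alpha-\alpha'=-y$, $\varphi_1'-\varphi_1=x$ and $\Lambda_0+\Lambda_1=2y$. Hence $\ell-\ell'=-y+2yx-y(2x-1)=0$. The pairs are equivalent although the studies disagree at every $x$. The true scores lie on the hyperbola $\varphi_0\varphi_1-\varphi_0^2=\varphi_1$.

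### 3.2 Identification with the Cox Model

For log-linear scores, every case can be decided.

**Theorem 2.** *Consider the model $h_s(y|x)=\lambda_s(y)e^{x\cdot\beta_s}$, and suppose the support of $X\in\mathbb R^d$ has nonempty interior. The survival curves are identified if and only if*

1. *$\beta_0\ne\beta_1$, or*
2. *$\beta_0=\beta_1\neq0$ and $\lambda_0(y)\ne\lambda_1(y)$ for almost every $y<\tau$.*

A discrepancy in one coefficient therefore identifies all the coefficients and both baseline hazards.

### 3.3 Identification with an Instrument

Hidden confounding may destroy proportional hazards in the OS. It can also supply identification without any hazard model. Write $X=(V,Z)$, where $Z$ affects treatment choice in the OS but is not prognostic in the RCT. Within an arm of the OS, hidden confounding can make $Y$ depend on $Z$.

**Proposition 1.** *Let $\tau=\infty$. Consider the model in which $f_0(y|v,z)$ does not depend on $z$ and $f_1$ is unrestricted. Suppose the true OS is complete, in the sense that $\mathbb E[k(Y,V)\mid V,Z,S=1]=0$ implies $k(Y,V)=0$ almost surely, for every conditionally integrable $k$. Then both survival curves are identified.*

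Censoring may depend on $Z$ here. Completeness fails if the OS is valid, because then $Y\perp Z\mid V$ within its arms. It holds, for example, in the treated arm when $\log Y(1)=U+N_1$ and the OS treats patients with $U+Z+N_2>0$, where $U,Z,N_1,N_2$ are independent standard normals and $U$ is hidden.

## 4 ESTIMATION AFTER FALSIFICATION

We now quantify Theorem 2. Measure time so that $\tau=1$, let $B$ be the unit ball of $\mathbb R^d$, and fix a constant $L$. Call a class of functions *regular* if it is uniformly bounded and its sup-norm covering numbers satisfy $\int_0^1\sqrt{\log N(t)}\,dt<\infty$. Fix a regular class $\mathcal E$ on $B$ containing $0$. Examples are affine functions with bounded coefficients and Hölder balls of smoothness above $d/2$.

**Definition 2.** *The class $\mathcal P(\delta)$ consists of the laws that satisfy Assumption 1 and, in each arm $a$, the following conditions.*

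- *Overlap: $X\in B$, the measure $\mathbb P(X\in\cdot\,,A=a)$ has density at least $1/L$ on $B$, $\operatorname{logit}e\in\mathcal E$, and $\pi\ge1/L$ on $[0,1)\times B$.*
- *Cox models: $h_s=\lambda_s(y)e^{x\cdot\beta_s}$ on $[0,1)$, where $\lambda_s$ and $|\beta_s|$ lie in $[1/L,L]$ and $\alpha=\log(\lambda_1/\lambda_0)$ is $L$-Lipschitz.*
- *Disagreement: $|\beta_1-\beta_0|\ge\delta$ and $\|\Lambda_1-\Lambda_0\|_\infty\le L|\beta_1-\beta_0|$.*

The last inequality is automatic when only the coefficients differ, as in the external validity experiments of Demirel et al. For fixed $\beta_0\ne\beta_1$, it holds once $L$ is large. The function $\pi$ need only be measurable. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$, $d$ and $\mathcal E$.

**Theorem 3.** *There is $L_0(d)$ such that for $L\ge L_0(d)$, all $n\ge1$, $\delta\in[0,1]$ and $x_0\in B$,*
$$\inf_{\hat\theta}\ \sup_{\mathcal P(\delta)}\ \mathbb E\big|\hat\theta-\mathrm{CATE}(x_0)\big|\ \asymp\ \min\Big\{1,\frac1{\delta\sqrt n}\Big\}.$$
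*The upper bound is attained by an estimator that does not use $\delta$.*

*Proof Sketch.* By (1), integrals of $\ell$ against bounded weights are linear functionals of two logistic regressions. They can be estimated at rate $n^{-1/2}$ however rough $\pi$ is. The exponentials in (3) merge as $\beta_1\to\beta_0$, and we show that separating them costs only one factor $1/|\beta_1-\beta_0|$. For the lower bound, we change the baseline and the censoring together so that the RCT's observed law is unchanged. The OS's observed law then moves by only $\delta$ times the change in the CATE, up to a constant. ∎

> **Algorithm 1** Estimating $\mu_{0,a}(x_0)$ (details in Appendix A.6)
>
> **Input:** the combined sample, split into three parts.
>
> 1. On part 1, fit $\beta_0$ and $\beta_1$ to estimated local averages of $\int_0^1\ell(y,x)\,dy$.
> 2. Construct a weight $\zeta(x)$ that isolates $\Lambda_0$ in (3).
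> 3. On part 2, use $\zeta$ to compute a step-function estimate of $\Lambda_0$.
> 4. On part 3, correct the plug-in estimate of $\mu_{0,a}(x_0)$ to first order.

For a fixed disagreement the rate is parametric. As the disagreement shrinks, estimation fails at the same scale as falsification. If $\delta\sqrt n\to\infty$, step 1 detects the disagreement, since it estimates $\beta_1-\beta_0$ at rate $n^{-1/2}$. If $\delta\sqrt n\to0$, a shift of size $\delta$ in $\beta_1$ is undetectable even without censoring, since its Kullback–Leibler divergence is $O(n\delta^2)$.

The upper bound uses nothing about $\alpha$ except that it is bounded and Lipschitz. It therefore tolerates additional *study-specific* censoring that is independent of $(Y,C,X)$ within each study and arm, such as administrative censoring. If its unknown survival functions are $\bar G_s$, it adds $\log(\bar G_1/\bar G_0)$ to $\alpha$. It suffices that the $\bar G_s$ be Lipschitz and bounded below on $[0,1]$.

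## 5 RELATED WORK IN SURVIVAL ANALYSIS AND MISSING DATA

Deresa and Van Keilegom (2024) identify a Cox model under a parametric copula and a parametric censoring distribution. Tedesco (2026) allows an unknown Archimedean copula, given a covariate that affects only the censoring time. With a nonparametric copula, Shih et al. (2026) identify ratios of covariate effects, and Willems et al. (2025) give bounds on regression coefficients. Heckman and Honoré (1989) model the covariate effects on both competing risks, and like us they exploit behavior at the time origin. Our assumptions are not nested with these. We need a second study, and in return we identify entire curves with an arbitrary law of $C$ given $(Y,X,A)$.

In missing-data terms, global censoring makes $S$ a *shadow variable*. The standard nonparametric identification results require completeness (d'Haultfœuille, 2010), which a binary $S$ cannot provide for a continuous outcome. Proposition 1 adapts that argument to a variable $Z$ that is not itself a shadow variable. Without completeness, Tang et al. (2003) and Zhao and Shao (2015) leave the missingness mechanism unspecified and use parametric outcome models. They are the closest precedents for our approach. Li et al. (2023) characterize the mean functionals that remain identified without an outcome model, and Chen et al. (2026) give sharp bounds for discrete outcomes. To our knowledge, identification from a binary shadow variable with unspecified baselines and risk scores is new.

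Bücker (2026) studies shadow variables of vanishing relevance under a logistic response model and shows that the identifying signal is linear in the relevance. Theorem 3 finds the same scaling, as matching minimax bounds, with an unspecified mechanism and unknown baselines. Our estimator of linear functionals follows the augmented balancing idea of Hirshberg and Wager (2021).

## 6 CONCLUSION

Under global censoring, an OS that fails its benchmark can correct the RCT for dependent censoring, while one that agrees with the RCT cannot. We characterized when this happens in proportional hazards models and found the minimax rate in the Cox model.

Theorems 1–3 require proportional hazards in both studies. We have not determined the dependence on $\delta$ when the baselines differ by much more than the coefficients. The estimator is designed to establish the rate, and we have not evaluated it empirically.

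## References

Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Chen, H., Simchi-Levi, D., and Xiong, R. (2026). AI-generated measurements for identification and inference with missing data: a weak shadow variable approach. arXiv:2602.16061.

Demirel, I., De Brouwer, E., Hussain, Z., Oberst, M., Philippakis, A., and Sontag, D. (2024). Benchmarking observational studies with experimental data under right-censoring. *AISTATS*. arXiv:2402.15137.

Deresa, N. W. and Van Keilegom, I. (2024). Copula based Cox proportional hazards models for dependent censoring. *JASA*, 119.

d'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154.

Heckman, J. J. and Honoré, B. E. (1989). The identifiability of the competing risks model. *Biometrika*, 76.

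Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*, 49.

Li, W., Miao, W., and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *JRSS B*, 85.

Shih, J.-H., Lo, S. M. S., and Wilke, R. A. (2026). Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.

Tang, G., Little, R. J. A., and Raghunathan, T. E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika*, 90.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *PNAS*, 72.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

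Willems, I., Beyhum, J., and Van Keilegom, I. (2025). Bounds for the regression parameters in dependently censored survival models. arXiv:2503.11210.

Zhao, J. and Shao, J. (2015). Semiparametric pseudo-likelihoods in generalized linear models with nonignorable missing data. *JASA*, 110.

# Appendix

## A PROOFS

We repeatedly use the following standard fact. If a finite sum $\sum_jp_j(x)e^{x\cdot b_j}$, with polynomials $p_j$ and distinct $b_j\in\mathbb R^d$, vanishes on an open set, then every $p_j$ is zero.

### A.1 Lemma 1

Given $X=x$, the event $\{S=s,\Delta=1,\tilde Y\in dy\}$ has probability $\mathbb P(S=s|x)\,\pi(y,x)f_s(y|x)\,dy$. Taking the ratio over $s$ gives (1). Hence equivalent pairs have the same $\ell$.

Conversely, suppose $\ell=\ell'$. Then $g=f_s'/f_s$ does not depend on $s$ for $y<\tau$. Put $\pi=\min(1,g)$ and $\pi'=\min(1,1/g)$ for $y<\tau$, and $\pi=\pi'=0$ for $y\geq\tau$. Let $C=\infty$ with probability $\pi$ (respectively $\pi'$), and $C=0$ otherwise. Then $\pi f_s=\pi'f_s'$, and all remaining mass is observed as $(\tilde Y,\Delta)=(0,0)$. The observed laws coincide.

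Finally, scaling both hazards on a set where they agree changes neither $h_1/h_0$ nor $H_1-H_0$. It therefore preserves $\ell$. ∎

### A.2 Theorem 1

Write $\varphi=(\varphi_0,\varphi_1)$, and define the linear forms $P_y(u_0,u_1)=\Lambda_1(y)u_1-\Lambda_0(y)u_0$. Thus $P_y(\varphi(x))=H_1(y|x)-H_0(y|x)$.

**Lemma A.1.** *Suppose two pairs satisfy Assumption 2 and have the same $\ell$. Then $b-b'$ is almost surely constant. Rescale $(\lambda_1',\varphi_1')$, keeping their product fixed, so that $b=b'$. Then there is a continuous function $c$, with $c(0)=0$ and $c=\alpha-\alpha'$ almost everywhere, such that for almost every $x$,*
$$P_y(\varphi(x))-P_y'(\varphi'(x))=c(y)\qquad\text{for all }y<\tau.\tag{4}$$
*If $c\equiv0$, then $\rho=\rho'$ almost everywhere, and $h_s=h_s'$ almost everywhere on $\{\rho\ne1\}$.*

*Proof.* Let $c_x(y)$ be the left side of (4). It is continuous in $y$ and vanishes at $0$. By (3) and Fubini's theorem, for almost every $x$,
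$$c_x(y)=(\alpha-\alpha')(y)+(b-b')(x)\qquad\text{for almost every }y.$$
For two such points $x$ and $\tilde x$, the continuous function $c_x-c_{\tilde x}$ is almost everywhere constant and vanishes at $0$. It is therefore zero. So neither $c_x$ nor $(b-b')(x)$ depends on $x$, which proves the first claims.

If $c\equiv0$, then $\rho=e^{\alpha+b}=\rho'$ and $H_1-H_0=H_1'-H_0'$. Differentiating gives $h_0(\rho-1)=h_0'(\rho-1)$, and the last claim follows. ∎

*Proof of Theorem 1.* Take an equivalent pair in the model and apply Lemmas 1 and A.1. Since $b=b'$, we have $\varphi'=t\varphi$ for a positive function $t(x)$. Equation (4) becomes
$$P_y(\varphi)-t\,P_y'(\varphi)=c(y).\tag{5}$$

*Step 1: $c\equiv0$.* Suppose $c(z)\ne0$ for some $z$, necessarily positive. Multiply (5) at $y$ by $P_z'(\varphi)$, multiply (5) at $z$ by $P_y'(\varphi)$, and subtract. Almost surely,
$$(P_yP_z'-P_zP_y')(\varphi)=\big(c(y)P_z'-c(z)P_y'\big)(\varphi).$$
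The left side is a quadratic form in $\varphi$ and the right side is a linear form. By general position both forms are zero. Hence $P_y'=k(y)P_z'$, where $k(y)=c(y)/c(z)$.

Now subtract $k(y)$ times (5) at $z$ from (5) at $y$. This gives $(P_y-k(y)P_z)(\varphi)=0$, so $P_y=k(y)P_z$ as well. Thus $\Lambda_0,\Lambda_1,\Lambda_0',\Lambda_1'$ are all positive multiples of $k$. It follows that $\alpha$ and $\alpha'$ are almost everywhere constant, and so $c$ is constant. This contradicts $c(0)=0\ne c(z)$.

*Step 2: the baseline.* By Lemma A.1,
$$\lambda_0(y)/\lambda_0'(y)=t(x)\quad\text{for almost every }(y,x)\text{ with }\alpha(y)+b(x)\ne0.\tag{6}$$
The variable $b(X)$ is not concentrated on two values $b_1,b_2$, since otherwise the quadratic form $(\varphi_1-e^{b_1}\varphi_0)(\varphi_1-e^{b_2}\varphi_0)$ would vanish. So for any two times $y,\tilde y$, the event $b(X)\notin\{-\alpha(y),-\alpha(\tilde y)\}$ has positive probability. By (6) and Fubini's theorem, $\lambda_0/\lambda_0'$ is almost everywhere equal to one constant $t_0$.

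*Step 3: the curves.* If $x\in\mathcal D$, then $\alpha(y)+b(x)\neq0$ on a set of times of positive measure. So (6) gives $t(x)=t_0$ for almost every such $x$. Therefore $h_0'(\cdot|x)=h_0(\cdot|x)$ and $h_1'(\cdot|x)=\rho h_0'(\cdot|x)=h_1(\cdot|x)$.

*Converse.* Halve both risk scores outside $\mathcal D$. The new pair satisfies Assumption 2 and is equivalent by Lemma 1. Its mean survival is strictly larger outside $\mathcal D$. ∎

### A.3 Corollary 1

In a given arm, Theorem 1 identifies $\mu_{0,a}$ and $\mu_{1,a}$ on $\mathcal D$, which is null if $\ell\equiv0$. Outside $\mathcal D$, every equivalent pair has $\ell(\cdot,x)=0$, so $\mu_{1,a}-\mu_{0,a}=0$. This identifies the bias everywhere, and the CATE where both arms disagree. Where the studies agree in some arm, halving both scores there in that arm alone gives an equivalent pair with a different CATE. ∎

### A.4 Theorem 2

*Sufficiency.* Take an equivalent pair in the model. By Lemma A.1, $x\cdot\{(\beta_1-\beta_0)-(\beta_1'-\beta_0')\}$ is almost surely constant. Hence $\beta_1-\beta_0=\beta_1'-\beta_0'$, and no rescaling is needed. By continuity in $x$, (4) holds on an open set:
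$$\Lambda_1(y)e^{x\cdot\beta_1}-\Lambda_0(y)e^{x\cdot\beta_0}=\Lambda_1'(y)e^{x\cdot\beta_1'}-\Lambda_0'(y)e^{x\cdot\beta_0'}+c(y).$$

Suppose $\beta_0\ne\beta_1$, so that also $\beta_0'\neq\beta_1'$, and let $y>0$. If $\beta_1\ne0$, the left side has a positive coefficient at the nonzero exponent $\beta_1$. On the right, the only nonzero exponent that can have a positive coefficient is $\beta_1'$. Thus $\beta_1'=\beta_1$ and $\Lambda_1'=\Lambda_1$. This identifies $f_1$, and hence $f_0=e^{-\ell}f_1$, on $[0,\tau)$. If $\beta_1=0$, then $\beta_0\ne0$, and the same argument applies to the negative coefficient.

Suppose instead that condition 2 holds. Then $\Lambda_1(y)\ne\Lambda_0(y)$ for some $y$, which forces $\beta_0'=\beta_1'=\beta_0$. Comparing constant terms gives $c\equiv0$. Since $\rho\ne1$ almost everywhere, Lemma A.1 identifies the hazards.

*Necessity.* If $\beta_0=\beta_1$ and $\lambda_0=\lambda_1$ on a set of positive measure, halve both baselines on that set and apply Lemma 1. In the remaining case $\beta_0=\beta_1=0$, and the densities on $[0,\tau)$ do not depend on $x$. Choose a nonzero function $k(y)$, supported in a compact subinterval of $[0,\tau)$, with $|k|\le1/2$ and $\int kf_0=\int kf_1=0$. The pair $f_s'=(1+k)f_s$ lies in the model, has the same $\ell$, and has different survival curves. ∎

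### A.5 Proposition 1

For an equivalent pair in the model, $g=f_0'/f_0$ depends only on $(y,v)$. Lemma 1 gives $f_1'=gf_1$. Since $f_1'$ integrates to one, $\mathbb E[g(Y,V)-1\mid V,Z,S=1]=0$. Completeness gives $g=1$. ∎

For the example following the proposition, put $W=U+N_2$. If $\mathbb E[k(Y(1))\mathbf 1\{W>-z\}]=0$ for almost every $z$, then $\mathbb E[k(Y(1))\mid W]=0$. The law of $\log Y(1)$ given $W=w$ is $\mathcal N(w/2,3/2)$. This family is complete, so $k=0$.

### A.6 Theorem 3

Let $\sigma$ be the logistic function and $\dot\sigma$ its derivative. We use one maximal inequality, which follows from Hoeffding's inequality and chaining (van der Vaart and Wellner, 1996, Corollary 2.2.5). Let $\mathcal G$ be a regular class. Suppose $\xi_1,\dots,\xi_n$ are independent centered processes on $\mathcal G$ with $|\xi_i(f)|\le M$ and $|\xi_i(f)-\xi_i(\tilde f)|\le M\|f-\tilde f\|_\infty$. Then
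$$\mathbb E\sup_{f\in\mathcal G}\Big(\frac1n\sum_i\xi_i(f)\Big)^2\le K_{\mathcal G}\frac{M^2}n.\tag{7}$$

**Lemma A.2** (Linear functionals). *Fix an arm. For each bounded measurable $w$ on $[0,1)\times B$, there is a statistic $T(w)$ such that, uniformly over $\mathcal P(0)$,*
$$\mathbb E\Big(T(w)-\iint w\,\ell\Big)^2\lesssim\frac{\|w\|_\infty^2}n.$$

*Proof.* Each of the two terms in (1) is an instance of the following problem. We observe independent triples $(R_i,W_i,S_i)$. On $\{R=1\}$, the variable $W$ has sub-density $p\ge c_0>0$ on a bounded domain, and $\mathbb P(S=1|W,R=1)=\sigma(g(W))$ for some $g$ in a known regular class $\mathcal G$. The target is $\int wg$.

- For the first term, take $W=(\tilde Y,X)$ and $R=\mathbf 1\{A=a,\Delta=1,\tilde Y<1\}$. Definition 2 bounds $p$ below. By (3), $\ell$ depends in a Lipschitz way on two bounded vectors and three bounded Lipschitz functions of $y$. The possible $\ell$ thus have $\log N(t)\lesssim1/t$, and their sums with elements of $\mathcal E$ form a regular class.
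- For the second term, take $W=X$, $R=\mathbf 1\{A=a\}$, $\mathcal G=\mathcal E$, and the weight $\int_0^1w(y,x)\,dy$.

It suffices to solve this problem when $\|w\|_\infty\le1$. Sums below run over the $i$ with $R_i=1$. Write $f_i=f(W_i)$ and $\varepsilon_i=S_i-\sigma(g_i)$.

Choose weights $|\omega_i|\le1/c_0$ that minimize
$$I(\omega)=\sup_{f\in\mathcal G}\Big|\frac1n\sum\omega_if_i-\int wf\Big|,$$
taking the minimizer of least Euclidean norm. The weights depend only on the $(R_i,W_i)$. The choice $w(W_i)/p(W_i)$ is feasible, so (7) gives $\mathbb E\,I(\omega)^2\lesssim1/n$.

Next let $\hat g$ minimize $\sum(S_i-\sigma(f_i))^2$ over a finite $n^{-1/2}$-net of $\mathcal G$. Comparison with the net point closest to $g$ gives
$$\frac1n\sum(\sigma(\hat g_i)-\sigma(g_i))^2\le\frac1n+4\sup_{f\in\mathcal G}\Big|\frac1n\sum\varepsilon_i\sigma(f_i)\Big|.$$
Since $\dot\sigma$ is bounded below on bounded sets, (7) shows that $Q=\frac1n\sum(\hat g_i-g_i)^2$ satisfies $\mathbb EQ^2\lesssim1/n$.

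Define
$$T=\frac1n\sum\omega_i\Big(\hat g_i+\frac{S_i-\sigma(\hat g_i)}{\dot\sigma(\hat g_i)}\Big).$$
By Taylor's theorem, the bracket equals $g_i+\varepsilon_i/\dot\sigma(\hat g_i)+O((\hat g_i-g_i)^2)$. Therefore
$$\Big|T-\int wg\Big|\le I(\omega)+\sup_{f\in\mathcal G}\Big|\frac1n\sum\frac{\omega_i\varepsilon_i}{\dot\sigma(f_i)}\Big|+O(Q).$$
Applying (7) to the middle term, conditionally on all the $(R_i,W_i)$, completes the proof. ∎

We next show that the time average of $\ell$ determines the coefficients stably. Put $\gamma=\beta_1-\beta_0$ and $m_s=\int_0^1\Lambda_s$. Up to an additive constant, $\int_0^1\ell(y,x)\,dy$ equals
$$\bar\ell_\vartheta(x)=x\cdot\gamma-m_1e^{x\cdot\beta_1}+m_0e^{x\cdot\beta_0}.$$
The parameter $\vartheta=(\beta_0,\beta_1,m_0,m_1)$ lies in the compact set
$$\Theta=\{1/L\le|\beta_s|\le L,\quad 1/(2L)\le m_s\le L,\quad|m_1-m_0|\le L|\gamma|\}.$$

For $x\in B/2$, let $\mathcal Af(x)$ be the average of $f$ over $x+B/2$. Define the seminorm
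$$\|f\|_*=\inf_{c\in\mathbb R}\|\mathcal Af-c\|_{L^2(B/2)}.$$
The operator $\mathcal A$ fixes affine functions. It sends $p(x)e^{x\cdot\beta}$ to $\tilde p(x)e^{x\cdot\beta}$, where the leading part of the polynomial $\tilde p$ is a positive multiple of that of $p$. Hence a finite sum of such terms has seminorm zero only if it is constant.

For $r\geq0$ and a unit vector $u$, let
$$q_{r,u}(x)=\frac{e^{r\,u\cdot x}-1}r\quad(r>0),\qquad q_{0,u}(x)=u\cdot x.$$
This function is smooth in $(r,u,x)$, including at $r=0$.

**Lemma A.3** (Stability). *For $\vartheta,\vartheta'\in\Theta$ and $\eta=\|\bar\ell_\vartheta-\bar\ell_{\vartheta'}\|_*$,*
$$|\gamma-\gamma'|\lesssim\eta\qquad\text{and}\qquad|\gamma|\,|\beta_0-\beta_0'|\lesssim\eta.$$

*Proof. Step 1.* We annihilate the exponentials, as in Prony's method. Let $b_1,\dots,b_4$ be $\beta_0,\beta_1,\beta_0',\beta_1'$, and let $b_5=\gamma-\gamma'$. Five sufficiently thin equatorial bands cannot cover the sphere. So there is a unit vector $z$ with $|z\cdot b_j|\gtrsim|b_j|$ for all $j$.

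Let $\mathsf U$ be translation by $z/20$, and put
$$\Pi=(\mathsf U-1)\prod_{j\le4}\big(\mathsf U-e^{z\cdot b_j/20}\big).$$
This operator maps $L^2(B/2)$ to $L^2(B/4)$ with norm $O(1)$. It annihilates constants and the four exponentials. It sends $x\cdot b_5$ to the constant
$$\frac{z\cdot b_5}{20}\prod_{j\le4}\big(1-e^{z\cdot b_j/20}\big).$$
This has modulus $\gtrsim|b_5|$, because $|b_j|\ge1/L$ for $j\le4$. Applying $\Pi$ to $\mathcal A(\bar\ell_\vartheta-\bar\ell_{\vartheta'})$ gives $|\gamma-\gamma'|\lesssim\eta$.

*Step 2.* For $p=(\beta,\nu,m)$, define $\Psi_{r,u}(p)=e^{x\cdot\beta}(\nu+m\,q_{r,u})$. Let $\mathcal K$ be the compact set of $(r,u,p)$ with
$$0\le r\le2L,\quad|u|=1,\quad\tfrac1L\le|\beta|\le L,\quad|\beta+ru|\ge\tfrac1{2L},\quad|\nu|\le2L,\quad\tfrac1{2L}\le m\le L.$$
We claim that whenever $(r,u,p)$ and $(r,u,p')$ lie in $\mathcal K$,
$$|p-p'|\lesssim\|\Psi_{r,u}(p)-\Psi_{r,u}(p')\|_*.\tag{8}$$

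First, $\Psi_{r,u}$ is injective modulo constants on $\mathcal K$. For $r>0$,
$$\Psi_{r,u}(p)=\frac mr\,e^{x\cdot(\beta+ru)}+\Big(\nu-\frac mr\Big)e^{x\cdot\beta}.$$
Both exponents are nonzero. Among the exponents with a nonzero coefficient, $\beta+ru$ has the largest inner product with $u$. This determines $\beta$, and then $m$ and $\nu$. For $r=0$, the function $(\nu+m\,u\cdot x)e^{x\cdot\beta}$ with $m>0$ and $\beta\neq0$ determines $p$ directly.

Second, the derivative of $\Psi_{r,u}$ is injective modulo constants. In the direction $(\dot\beta,\dot\nu,\dot m)$, the derivative is
$$e^{x\cdot\beta}\big[(x\cdot\dot\beta)(\nu+m\,q_{r,u})+\dot\nu+\dot m\,q_{r,u}\big].$$
If it is constant then it is zero, since all its exponents are nonzero. For $r>0$, the coefficient of $e^{x\cdot(\beta+ru)}$ is $(m\,x\cdot\dot\beta+\dot m)/r$. So $\dot\beta=0$ and $\dot m=0$, and then $\dot\nu=0$. For $r=0$, the quadratic term $m(x\cdot\dot\beta)(u\cdot x)$ forces $\dot\beta=0$, and then $\dot m=\dot\nu=0$.

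If (8) failed, there would be a sequence $(r_k,u_k,p_k,p_k')$ with $p_k\neq p_k'$ along which the ratio of the right side to the left side tends to zero. Pass to a subsequence on which these points and $(p_k-p_k')/|p_k-p_k'|$ converge. By injectivity, $p_k$ and $p_k'$ have the same limit. By smoothness, the difference quotients converge uniformly on $B$ to a derivative in a unit direction. That derivative has seminorm zero, a contradiction. This proves (8).

*Step 3.* Let $r=|\gamma|\le2L$, and let $c_1>0$ be a small constant. If $\eta\ge c_1r$, the second claim follows from $|\beta_0-\beta_0'|\le2L$. Otherwise $r>0$, and Step 1 gives $|\gamma-\gamma'|\le\min\{r,1/(2L)\}$. Put $u=\gamma/r$ and
$$p=\Big(\beta_0,\frac{m_1-m_0}r,m_1\Big),\qquad p'=\Big(\beta_0',\frac{m_1'-m_0'}r,m_1'\Big).$$
Both $(r,u,p)$ and $(r,u,p')$ lie in $\mathcal K$. Now use the representation
$$\bar\ell_{\vartheta}=x\cdot\gamma-e^{x\cdot\beta_0}\big[m_1-m_0+m_1(e^{x\cdot\gamma}-1)\big].$$
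It gives $\bar\ell_\vartheta=x\cdot\gamma-r\Psi_{r,u}(p)$. Replacing $\gamma'$ by $\gamma$ in the same representation of $\bar\ell_{\vartheta'}$ gives
$$\bar\ell_{\vartheta'}=x\cdot\gamma-r\Psi_{r,u}(p')+O(|\gamma-\gamma'|)$$
uniformly on $B$. By (8) and Step 1, $r|p-p'|\lesssim\eta$. ∎

*Proof of the upper bound.* It suffices to estimate
$$\mu=\int_0^1\exp\{-e^{x_0\cdot\beta_0}\Lambda_0(y)\}\,dy$$
in each arm. We clip the final estimate to $[0,1]$. Put $r=|\gamma|\ge\delta$ and $\epsilon=1/(r\sqrt n)$. We show that the risk is $O(\epsilon)$, and may assume that $\epsilon\le1$ and $n\geq3$. Let $u=\gamma/r$. Split the sample into three nearly equal parts, and let $T_1,T_2,T_3$ be the statistics of Lemma A.2 on these parts.

*Step 1: coefficients.* For $x\in B/2$, let $\hat a(x)=T_1(w_x)$, where $w_x$ is the uniform density on $[0,1)\times(x+B/2)$. Let $\hat\vartheta$ minimize $\inf_c\|\hat a-\mathcal A\bar\ell_{\vartheta'}-c\|_{L^2(B/2)}$ over $\vartheta'\in\Theta$. Integrating the bound of Lemma A.2 over $x$ and using the triangle inequality gives $\mathbb E\|\bar\ell_{\hat\vartheta}-\bar\ell_\vartheta\|_*^2\lesssim1/n$. By Lemma A.3,
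$$\xi:=|\hat\beta_0-\beta_0|+\frac{|\hat\gamma-\gamma|}r\qquad\text{satisfies}\qquad\mathbb E\xi^2\lesssim\epsilon^2.$$
If $\hat\gamma=0$, output $0$. Otherwise write $\hat\gamma=\hat r\hat u$ with $\hat r=|\hat\gamma|$.

The event $\{\xi>1/2\}$ has probability $O(\epsilon^2)$, so it contributes $O(\epsilon)$ to the risk. From now on we condition on part 1 and assume $\xi\le1/2$. Then $\hat r\asymp r$, and each of $|r/\hat r-1|$, $|\hat r-r|$, $|\hat u-u|$ and $|\hat\beta_s-\beta_s|$ is $O(\xi)$.

*Step 2: isolating $\Lambda_0$.* Rewrite (3) as
$$\ell(y,x)=x\cdot\gamma+\alpha(y)-(\Lambda_1-\Lambda_0)(y)\,e^{x\cdot\beta_1}-r\Lambda_0(y)\,e^{x\cdot\beta_0}q_{r,u}(x).\tag{9}$$
The functions $1$, $e^{x\cdot(\beta_0+ru)}$ and $e^{x\cdot\beta_0}q_{r,u}$ are linearly independent whenever $\beta_0$ and $\beta_0+ru$ are nonzero, including at $r=0$. By compactness, their Gram matrix in $L^2(B)$ has a uniformly bounded inverse when both norms lie in $[1/L,L]$. We can therefore compute $\zeta$, with $\|\zeta\|_\infty\lesssim1$, such that
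$$\int_B\zeta=0,\qquad\int_B\zeta\,e^{x\cdot\hat\beta_1}=0,\qquad\int_B\zeta\,e^{x\cdot\hat\beta_0}q_{\hat r,\hat u}=1.$$
With the true parameters in place of the estimates, the last two integrals are $O(\xi)$ and $1+O(\xi)$. We also have $\|\Lambda_1-\Lambda_0\|_\infty\le Lr$ and $|\hat\gamma-\gamma|\le r\xi$. Hence (9) gives, uniformly in $y$,
$$\frac1{\hat r}\int_B\zeta(x)\{x\cdot\hat\gamma-\ell(y,x)\}\,dx=\Lambda_0(y)+O(\xi).$$

For a bounded function $v$ on $[0,1)$ and $j\in\{2,3\}$, define
$$U_j(v)=\frac1{\hat r}\Big\{\int_0^1v\int_B\zeta(x)\,x\cdot\hat\gamma\,dx-T_j\big(v(y)\zeta(x)\big)\Big\}.$$
Suppose $v$ depends only on the earlier parts, and let $\mathbb E_j$ denote expectation over part $j$. Lemma A.2 gives
$$\Big\{\mathbb E_j\Big(U_j(v)-\int v\Lambda_0\Big)^2\Big\}^{1/2}\lesssim\epsilon\|v\|_\infty+\xi\|v\|_1.\tag{10}$$

*Step 3: pilot.* Divide $[0,1)$ into $J=\lceil(\hat r\sqrt n)^{1/2}\rceil\asymp\epsilon^{-1/2}$ equal intervals. On each interval $I$, let $\hat\Lambda$ equal $U_2(J\mathbf 1_I)$, clipped to $[0,L]$. Since $\Lambda_0$ is $L$-Lipschitz with values in $[0,L]$, (10) gives
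$$\mathbb E_2\int_0^1(\hat\Lambda-\Lambda_0)^2\lesssim J^2\epsilon^2+\xi^2+J^{-2}\lesssim\epsilon+\xi^2.$$

*Step 4: correction.* Let $\hat k=e^{x_0\cdot\hat\beta_0}$ and $v=\hat ke^{-\hat k\hat\Lambda}$, so that $\|v\|_\infty\lesssim1$. Define
$$\hat\mu=\int_0^1e^{-\hat k\hat\Lambda}+\int_0^1v\hat\Lambda-U_3(v).$$
Expanding $e^{-\hat k\Lambda_0}$ around $\hat\Lambda$ gives
$$|\hat\mu-\mu|\lesssim\Big|U_3(v)-\int v\Lambda_0\Big|+\int(\hat\Lambda-\Lambda_0)^2+|\hat\beta_0-\beta_0|.$$
By (10) and Step 3, the right side has conditional expectation $O(\epsilon+\xi)$ given part 1. Averaging over part 1 gives risk $O(\epsilon)$. No step uses $\delta$. ∎

*Proof of the lower bound.* Let $X$ be uniform on $B$, and let $A$ and $S$ be fair coins independent of each other and of $X$. In both arms take $\varphi_0=e^{x_1}$ and $\varphi_1=e^{(1+\delta)x_1}$, where $x_1$ is the first coordinate. Every patient has $C=\infty$ with probability $\pi(Y,X)$, and $C=0$ otherwise.

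In the first law, all baselines equal $1$ and $\pi=1/2$. The second law differs only in arm $1$. There both baselines equal $1-\kappa$ on $[0,1]$ and $1$ afterwards, where $0<\kappa\le1/4$. This multiplies $f_s$ by
$$g_s(y,x)=(1-\kappa\mathbf 1\{y\le1\})\exp\{\kappa\varphi_s(x)\min(y,1)\}.$$
In that arm we use $\pi'=1/(2g_0)\in[1/4,2/3]$ for both studies. Both laws belong to $\mathcal P(\delta)$ when $L\ge L_0(d)$. Their values of $\mathrm{CATE}(x_0)$ differ by
$$\int_0^1\big(e^{-(1-\kappa)\varphi_0(x_0)y}-e^{-\varphi_0(x_0)y}\big)\,dy\gtrsim\kappa.$$

Since $\pi'f_0'=\pi f_0$, the observed laws agree except when $S=A=1$. In that case the likelihood ratio of an uncensored observation is
$$g_1/g_0=\exp\{\kappa(\varphi_1-\varphi_0)\min(y,1)\}=1+O(\kappa\delta).$$
The likelihood ratio of a censored observation is $2-\int f_1\,(g_1/g_0)\,dy=1+O(\kappa\delta)$. The $\chi^2$ divergence per observation is therefore $O(\kappa^2\delta^2)$.

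Take $\kappa=c_2\min\{1,1/(\delta\sqrt n)\}$ with $c_2$ a small constant. The two laws of the sample are then within total variation distance $1/2$. By Le Cam's two-point argument, every estimator has risk $\gtrsim\kappa$ under one of them. ∎
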